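\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\setlist{nosep}

\begin{document}
\title[When is a binary instrument enough?]{Sample selection with categorical outcomes:\\ when is a binary instrument enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when an exclusion restriction on sorting identifies the distribution of a categorical outcome under sample selection. \citet{B25} proved identification with a binary instrument for one local representation, which compares each category with a baseline. I allow the representation to be generated by any smooth choice model in which categories are substitutes. A binary instrument gives global identification for every model with a given substitution graph if and only if the graph has no $K_4$ minor. Boussim's theorem is a case of the star, and the local Gaussian result for ordered outcomes is a case of the path. With $q$ categories and an arbitrary graph, $\lfloor q/2\rfloor+1$ instrument values always suffice, and no smaller number does. Both results have sharp extensions to polynomial sorting. I also show that a binary instrument identifies the multinomial logit selection model with four categories, and with any number of categories under a bound on sorting.
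\end{abstract}

\maketitle

\section{Introduction}

Occupation, field of study and choice of health care provider are recorded only for people who work, enroll or seek care. The category shares among these people may differ from those in the population. An instrument that moves participation reveals the shares among marginal participants, but a further restriction is needed to reach those who never participate.

The classical restriction is a parametric law for the unobservables \citep{H79}. \citet{T98} and \citet{G06} carry it to nonlinear models by placing the selection error in the outcome index. For a binary outcome, \citet{HV17} obtain identification from a binary instrument in a class of copula models. \citet{CFL}, henceforth CFL, treat ordered outcomes. They represent the joint law at each threshold by a Gaussian copula and require its correlation to be free of the instrument. \citet{CFHW} extend this approach to treatment effects and discuss other copulas.

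\citet{B25} adapts the idea to unordered outcomes. He represents the joint probability of selection and of each non-baseline category by an Ali--Mikhail--Haq (AMH) copula. His main theorem gives point identification when the association parameters lie in $(-1,1)$ and do not depend on a binary instrument. Other work uses restrictions of a different kind. \citet{S18} and \citet{Z25} assume that the selection probability is separable, and \citet{B26} equates odds ratios across two potential outcomes.

In the local representation results of CFL and Boussim, the identifying equations split into separate systems with two unknowns each. This splitting is what the order or the baseline provides. It is lost in the multinomial logit and probit, where each category competes with all the others. I study the coupled system and show that its solvability is governed by the graph recording which categories are substitutes.

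The paper makes three contributions. First, it characterizes the graphs on which a binary instrument always identifies the latent distribution. They are the series-parallel graphs, that is, those with no $K_4$ minor. On every other graph, identification fails on an open set of parameters for some random utility model. Second, it finds the exact number of instrument values that guarantees identification on all graphs. This is $\lfloor dq/2\rfloor+1$ when sorting is a polynomial of degree $d$. Third, it proves identification results for the multinomial logit that go beyond this worst case.

Several ingredients are borrowed. The substitution graph comes from the work of \citet{BGH} on inverting demand, where connectedness is enough. Polynomial extrapolation in the selection rank is used for conditional means by \citet{BMW}, where the equations are linear. The special place of series-parallel graphs in sign problems for electrical networks, due to \citet{Du65}, suggested the form of the first result.

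Section \ref{sec2} defines the representation and Section \ref{sec3} gives the identification theorem. Section \ref{sec4} treats the multinomial logit and Section \ref{sec5} concludes. The proofs are in the Appendix.

\section{Local choice representation of a joint probability}\label{sec2}

Let $G$ be a connected simple graph on $\{1,\dots,q\}$, $q\ge2$, with edge set $E$. Write $\e_k$ for the unit vectors and $\R^q_0$ for the vectors with zero sum. A \emph{Laplacian of $G$} is a matrix
\[
\sum_{ik\in E}w_{ik}(\e_i-\e_k)(\e_i-\e_k)',\qquad w_{ik}>0 .
\]
It is positive definite on $\R^q_0$. A \emph{kernel on $G$} is a $C^1$ map $\sigma:\mathcal X\to\R^q$ whose components sum to one and whose Jacobian is a Laplacian of $G$ at every point. The domain $\mathcal X\subset\R^q$ is open, convex and invariant under adding a common constant. Thus raising the index of a category draws mass from its neighbors in $G$, and cross effects are symmetric, as in additive random utility models. The components of $\sigma$ may be negative, because only certain integrals of $\sigma$ need to be probabilities.

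Fix an integer $d\ge1$ and a $C^1$ function $g:(0,1)\to\R$ with $g'>0$ and $\int_0^1|g|^d<\infty$. Let $\mathcal P_d$ be the space of polynomials
\[
\theta(t)=\mu+\rho^{(1)}t+\dots+\rho^{(d)}t^d,\qquad \mu,\rho^{(1)},\dots,\rho^{(d)}\in\R^q_0 .
\]
I call $\rho=(\rho^{(1)},\dots,\rho^{(d)})$ the \emph{sorting parameter}. Let $\Theta$ consist of those $\theta\in\mathcal P_d$ for which $\sigma(\theta(g(\cdot)))$ is defined and integrable on $(0,1)$, and put
\[
C(s;\theta)=\int_0^s\sigma\big(\theta(g(v))\big)\,dv .
\]
Let $Y^*$ take values in $\{c_1,\dots,c_q\}$ with probability vector $\pi$, and let $S$ be binary with $\mathbb P(S=1)=s\in(0,1)$. I say that $\theta$ \emph{represents} $(Y^*,S)$ if
\[
\pi=C(1;\theta),\qquad \big(\mathbb P(Y^*=c_k,S=1)\big)_{k}=C(s;\theta).
\]
The leading case is $d=1$. Then $\rho$ has $q-1$ free entries, as many as there are association parameters in a $q\times2$ table.

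\medskip\noindent\textbf{Example 1 (star).} Let $g(v)=v$ and $\sigma_k(x)=(x_q-x_k)^{-2}$ for $k<q$, on the set where $x_q>\max_{k<q}x_k$. Let $\sigma_q$ be the remainder. This is a kernel on the star with center $q$. If $\theta_q(t)-\theta_k(t)=a_k+b_kt$ is positive on $[0,1]$, then
\[
C_k(s;\theta)=\frac{s}{a_k(a_k+b_ks)}=\frac{\pi_ks}{1-\gamma_k(1-s)},\qquad
\pi_k=\frac1{a_k(a_k+b_k)},\quad \gamma_k=\frac{b_k}{a_k+b_k}.
\]
Every pair $\pi_k>0$, $\gamma_k<1$ arises once. With $\gamma_k=\omega_k(1-\pi_k)$, this is the AMH representation of \citet{B25}.

\medskip\noindent\textbf{Example 2 (path).} Let $g=\Phi^{-1}$, where $\Phi$ is the standard normal distribution function, and let $\sigma_1+\dots+\sigma_k=\Phi(x_k-x_{k+1})$ for $k<q$. This is a kernel on a path. Each sum $C_1+\dots+C_k$ is a Gaussian copula with its own correlation, evaluated at $(\pi_1+\dots+\pi_k,s)$. This is the representation of CFL.

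\medskip\noindent\textbf{Example 3 (complete graph).} An \emph{additive random utility kernel} is a kernel on the complete graph, with $\mathcal X=\R^q$, of the form $\sigma_k(x)=\mathbb P(x_k+\varepsilon_k=\max_i\{x_i+\varepsilon_i\})$ for a random vector $\varepsilon\in\R^q$. The multinomial logit, the nested logit and the nondegenerate multinomial probit are examples.

\medskip\noindent\textbf{Example 4 (any graph).} Divide the population into finitely many classes. Each class considers the two ends of one edge and chooses between them by a binary logit in the difference of their indices, with its own intercept. If every edge is used, the choice probabilities form a kernel on $G$. I call it a \emph{paired logit}.

\medskip
There are two reasons to go beyond Example 1. First, it does not cover all joint laws, contrary to Lemma 1 of \citet{B25}. At $\pi_k=s=1/2$, the range $\omega_k\in[-1,1]$ gives joint probabilities in $[1/5,1/3]$, while all of $[0,1/2]$ is feasible.

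Second, the baseline is a substantive choice. Suppose the AMH parameters are the same at two selection rates $s_1<s_2<1$ for two different baselines, and hence for all $q$ categories. Then the convex function $u\mapsto\sum_k\pi_k/(1-\gamma_ku)$ equals one at $0$, $1-s_2$ and $1-s_1$. This forces every $\gamma_k=0$, so there is no selection bias.

A kernel from Example 3 with exchangeable shocks needs no baseline. The next lemma shows that it also covers every positive table.

\begin{lemma}\label{lem1}
Let $\sigma$ be an additive random utility kernel and let $0=s_0<s_1<\dots<s_{d+1}\le1$. The map
\[
\theta\mapsto\big(C(s_j;\theta)-C(s_{j-1};\theta)\big)_{j=1}^{d+1}
\]
is a proper surjection from $\mathcal P_d$ onto the set of strictly positive arrays whose $j$th vector sums to $s_j-s_{j-1}$. In particular, with $d=1$, every law of $(Y^*,S)$ with positive cells has a representation.
\end{lemma}

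\section{Model and identification}\label{sec3}

The instrument $Z$ takes values $1,\dots,J$. Let $S_j$ be the potential selection indicator at $Z=j$, and let $S=S_Z$. The data reveal $(S,Z)$, and they reveal $Y^*$ when $S=1$. Write
\[
s_j=\mathbb P(S=1\mid Z=j),\qquad p_j=\big(\mathbb P(Y^*=c_k,S=1\mid Z=j)\big)_k .
\]
Everything may be read as conditional on covariates. The researcher chooses $(\sigma,g,d)$, just as the copula is chosen in the earlier papers.

\begin{assumption}[Instrument]\label{a1}
For each $j$, $\mathbb P(Z=j)>0$ and $(Y^*,S_j)$ is independent of $Z$. Moreover $0<s_1<\dots<s_J<1$.
\end{assumption}

\begin{assumption}[Sorting exclusion]\label{a2}
The pairs $(Y^*,S_j)$, $j=1,\dots,J$, have representations with a common sorting parameter.
\end{assumption}

In Examples 1 and 2 with $d=1$, Assumption \ref{a2} is the restriction used by Boussim and by CFL. A larger $d$ weakens it.

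The intercepts of the representations must also agree. Indeed, if $\theta$ and $\tilde\theta$ differ only in their intercepts, then $(\tilde\mu-\mu)'\{C(1;\tilde\theta)-C(1;\theta)\}>0$, whereas both must give the same $\pi$. So a single $\theta\in\Theta$ satisfies
\begin{equation}\label{sys}
p_j=C(s_j;\theta),\quad j=1,\dots,J,
\end{equation}
and $\pi=C(1;\theta)$. There are $J(q-1)$ free equations and $(d+1)(q-1)$ unknowns, so the order condition is $J\ge d+1$.

Call the instrument \emph{sufficient for $G$} if, for every kernel on $G$, the map $\theta\mapsto(C(s_j;\theta))_{j\le J}$ is injective on $\Theta$. In that case Assumptions \ref{a1} and \ref{a2} point identify $\theta$ and $\pi$, whatever their true values.

Sufficiency reduces to a question about signs. Put $t_j=g(s_j)$, $t_0=g(0+)$, $t_{J+1}=g(1-)$ and $I_j=(t_{j-1},t_j)$. For $\ell\in\mathcal P_d$ and $j\le J$, define a directed graph $D_j$ on the categories by
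\[
i\to k\quad\text{if }ik\in E\text{ and }\ell_i(t)>\ell_k(t)\text{ for some }t\in I_j .
\]
Call $\ell$ \emph{balanced} if, for each $j\le J$, every arc of $D_j$ lies on a directed cycle. Cycles of length two count.

\begin{lemma}\label{lem2}
The instrument is sufficient for $G$ if and only if zero is the only balanced element of $\mathcal P_d$. If a nonzero balanced $\ell$ exists, then:
\begin{enumerate}[label=(\roman*)]
\item there are a paired logit on $G$ and parameters $\theta^0,\theta^1$ with the same $p_1,\dots,p_J$ and different $\pi$;
\item if $J=d+1$, they can be chosen so that every $\theta$ near $\theta^1$ has such a counterpart;
\item if $G$ is complete and the components of $\ell$ are distinct polynomials, a finite mixture of multinomial logits can replace the paired logit.
\end{enumerate}
\end{lemma}

The parameters in (i) describe actual populations. Take $V$ uniform on $(0,1)$, set $S_j=1\{V\le s_j\}$, draw $Y^*$ from $\sigma(\theta(g(V)))$, and draw $Z$ independently.

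Recall that $G$ has a \emph{$K_4$ minor} if it contains four disjoint connected sets of vertices, any two of which are joined by an edge.

\begin{theorem}\label{thm1}
Fix $g$, and let the selection rates satisfy Assumption \ref{a1}.
\begin{enumerate}[label=(\alph*)]
\item Let $d=1$ and $J=2$. For any selection rates, the instrument is sufficient for $G$ if and only if $G$ has no $K_4$ minor.
\item Let $d\ge2$ and $J=d+1$. For any selection rates, the instrument is sufficient for $G$ if and only if $G$ is a tree.
\item If $J\ge\lfloor dq/2\rfloor+1$, the instrument is sufficient for every $G$ and all selection rates. If $J=\lfloor dq/2\rfloor$, there are selection rates at which it is not sufficient for the complete graph.
\item For every $d$ and $J$, there are a planar graph and selection rates for which the instrument is not sufficient.
\end{enumerate}
In each negative case, $\pi$ itself is unidentified for some paired logit. In (a) and (b) this happens on a nonempty open set of parameters. When $G$ is complete in (a)--(c), the kernel can instead be a finite mixture of multinomial logits.
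\end{theorem}

Applied to Example 1, part (a) gives Theorem 1 of \citet{B25} for all $\omega_k<1/(1-\pi_k)$, without the condition $|\omega_k|<1$. Applied to Example 2, it gives the CFL result for finitely many categories. It also covers graphs with cycles, where the equations do not split. Examples, for any $q$, are categories arranged on a circle, an ordered scale together with a ``don't know'' category that competes with every level, and a design with two baselines.

With three categories, as in Boussim's application, part (a) covers every kernel, including the multinomial probit. The sufficiency proof also allows $s_2=1$, so the representation in Lemma \ref{lem1} is then unique. By the same lemma, every data set with $0<p_1<p_2$ componentwise is fitted by exactly one $\theta$, for each additive random utility kernel.

With four mutual substitutes, counting equations no longer guarantees identification. Part (c) gives the number of instrument values that does. Part (d) shows that the bound in (a), which is free of $q$, has no analogue for planar graphs.

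\section{Multinomial logistic model with sample selection}\label{sec4}

The negative parts of Theorem \ref{thm1} concern the worst kernel on a graph, and a particular kernel can do better. Let $d=1$, $J=2$ and
\[
\sigma_k(\theta(t))=\frac{\exp(\mu_k+\rho_kt)}{\sum_i\exp(\mu_i+\rho_it)} .
\]
With $g=\Phi^{-1}$, this is a multinomial logit whose utilities load on the error of a probit selection equation, in the manner of \citet{G06}.

Estimation from an i.i.d.\ sample of size $n$ takes two steps. First compute the frequencies $\hat s_j$ and $\hat p_j$. Then solve $\hat p_j=C(\hat s_j;\hat\theta)$, $j=1,2$, over the parameter space, and set $\hat\pi=C(1;\hat\theta)$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} hold with the logit kernel, $d=1$ and $J=2$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $q\le4$, with any $g$ and no restriction on $\theta$; or
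\item $q$ is arbitrary, $g(v)=v$, and the parameter space is restricted by
\[
s_2\big(\max_k\rho_k-\min_k\rho_k\big)<\log(3+2\sqrt2).
\]
\end{enumerate}
Then $\theta$ and $\pi$ are point identified. With probability tending to one, $\hat\theta$ exists and is unique, and $\sqrt n(\hat\theta-\theta,\hat\pi-\pi)$ converges in law to a centered normal vector.
\end{theorem}

The bound in (b) lets the odds between any two categories vary by a factor of about $5.8$ across the selected ranks. Unlike the AMH interiority condition, it treats all categories alike.

\section{Conclusion}\label{sec5}

The local Gaussian and local logistic representations are identified by a binary instrument because their substitution graphs are trees. The same guarantee holds on series-parallel graphs and on no others. For unrestricted substitution, the number of instrument values that guarantees identification at every parameter and all selection rates is $\lfloor q/2\rfloor+1$. The results take the kernel as given. I do not know whether a binary instrument identifies the logit with $q\ge5$ and unrestricted sorting, or the probit with $q\ge4$.

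\appendix
\section{Proofs of the results in the main text}

Let $f$ be the density of $g(V)$ for uniform $V$. It is positive and continuous on the range of $g$, and it has a finite $d$th absolute moment. With $s_0=0$,
\[
C(s_j;\theta)-C(s_{j-1};\theta)=\int_{I_j}\sigma(\theta(t))f(t)\,dt .
\]

\subsection{Proof of Lemma \ref{lem1}}

Each $\sigma_k$ is nonnegative and strictly increasing in $x_k$, so it is positive. It tends to zero when $x_k-\max_ix_i\to-\infty$. Hence $\sigma$ is a proper map from $\R^q_0$ to the open simplex. Its Jacobian is positive definite on $\R^q_0$, so it is also injective and open. It is therefore a homeomorphism.

Pick $\tau_j\in I_j$. For $\alpha\in[0,1]$, define a map into the product of $d+1$ open simplices by
\[
\Psi_\alpha(\theta)_j=\frac{1-\alpha}{s_j-s_{j-1}}\int_{I_j}\sigma(\theta(t))f(t)\,dt+\alpha\,\sigma(\theta(\tau_j)).
\]
By polynomial interpolation, $\Psi_1$ is a homeomorphism.

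The homotopy is proper. Otherwise there are $\alpha_n$ and $\theta^n$ with $\|\theta^n\|\to\infty$ and $\theta^n/\|\theta^n\|\to\ell\ne0$, such that all coordinates of $\Psi_{\alpha_n}(\theta^n)$ stay away from zero. If $\ell_k<\max_i\ell_i$ throughout $I_j$, then coordinate $(j,k)$ tends to zero by dominated convergence. So every $\ell_k$ attains the maximum somewhere in every $I_j$. Each difference $\ell_i-\ell_k$ then has a zero in each of $d+1$ disjoint intervals. This gives $\ell=0$, a contradiction.

Thus $\Psi_0$ is proper and has Brouwer degree $\pm1$, so it is onto. For the last claim take $s_1=s$ and $s_2=1$. \qed

\subsection{Proof of Lemma \ref{lem2}}\leavevmode

\noindent\textbf{Step 1: observational equivalence implies balance.}
Let $\theta$ and $\theta+\ell$ in $\Theta$ give the same $p_1,\dots,p_J$. Then
\begin{equation}\label{zero}
\int_{I_j}H(t)\ell(t)f(t)\,dt=0,\quad j\le J,
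\end{equation}
where $H(t)=\int_0^1D\sigma(\theta(t)+\lambda\ell(t))\,d\lambda$ is a Laplacian of $G$ with weights $w_{ik}(t)>0$.

Suppose an arc $i_0\to k_0$ of $D_j$ lies on no cycle. Let $A$ consist of $i_0$ and all vertices with a directed path to $i_0$. Then $k_0\notin A$ and no arc enters $A$. On $I_j$, every term of
\[
1_A'H(t)\ell(t)=\sum_{ik\in E,\ i\in A,\ k\notin A}w_{ik}(t)\{\ell_i(t)-\ell_k(t)\}
\]
is therefore nonnegative, and the term for $i_0k_0$ is positive on an open set. This contradicts \eqref{zero}, so $\ell$ is balanced. This proves the ``if'' statement. The argument allows $s_J=1$, and it applies to any family of Laplacians satisfying \eqref{zero}.

It remains to prove (i)--(iii). Fix a balanced $\ell\ne0$.

\medskip\noindent\textbf{Step 2: the effect of one class.}
Write each edge as $e=(i,k)$ with $i>k$. Put $a_e=i-k$, $\partial_e=\e_i-\e_k$ and $x_e=x_i-x_k$. Let
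\[
\theta^0_k(t)=\Big(k-\frac{q+1}2\Big)t,\qquad \theta^1=\theta^0+\epsilon\ell,\qquad\epsilon>0,
\]
so that $\theta^0_e(t)=a_et$. A \emph{class} is a pair $(e,\tau)$ with $\tau$ in the range of $g$. Its choice probabilities are
\[
\e_k+\Lambda\Big(\frac{x_e-a_e\tau}{\eta}+u\Big)\partial_e ,
\]
where $\Lambda$ is the logistic function. The numbers $\eta>0$ and $u\in\R$ are common to all classes.

For $j\le J+1$, integrate these probabilities against $f$ over $I_j$. Let $\Delta_j^\eta(e,\tau)$ be $\epsilon^{-1}$ times the change in this integral from $\theta^0$ to $\theta^1$. It belongs to
\[
L=\operatorname{span}\{\partial_e:\ell_e\not\equiv0\}.
\]
For small fixed $\epsilon$ and any $u$, dominated convergence shows that as $\eta\to0$ it tends to
\[
\Delta_j^0(e,\tau)=\frac{\partial_e}{\epsilon}\int_{I_j}\Big[1\{a_e(t-\tau)+\epsilon\ell_e(t)>0\}-1\{t>\tau\}\Big]f(t)\,dt .
\]
If $\tau$ lies in one of the intervals $I_1,\dots,I_{J+1}$, then
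\begin{equation}\label{lim}
\lim_{\epsilon\to0}\Delta_j^0(e,\tau)=1\{\tau\in I_j\}\,\frac{f(\tau)\ell_e(\tau)}{a_e}\,\partial_e .
\end{equation}
To see this, fix a small $\delta>0$. On $|t-\tau|\le\delta$ and for small $\epsilon$, the function $a_e(t-\tau)+\epsilon\ell_e(t)$ is increasing, with root $\tau-\epsilon\ell_e(\tau)/a_e+o(\epsilon)$. Elsewhere the indicators can differ only if $|\ell_e(t)|\ge\delta/\epsilon$. That event has probability $o(\epsilon)$, because $\int|\ell_e|f<\infty$.

\medskip\noindent\textbf{Step 3: choice of weights.}
Use three kinds of classes.
\begin{itemize}
\item For each $j\le J$ and each arc $i\to k$ of $D_j$, take a \emph{main} class on that edge, with $\tau\in I_j$ and $\ell_i(\tau)>\ell_k(\tau)$.
\item Take one \emph{outer} class of weight $1$, with $\tau\in I_{J+1}$ and $\ell_e(\tau)\neq0$.
\item For each $e\in E$ and $j\le J$, take a \emph{boundary} class $(e,t_j)$ of weight $\kappa\ge0$.
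\end{itemize}
Let $c$ be the vector of weights of the main classes. The weighted sum of $(\Delta_1,\dots,\Delta_J)$ over all classes has the form $Wc+w\in L^J$, with $W$ linear. Let $r$ be the weighted sum of $\Delta_{J+1}$.

First set $\kappa=0$ and replace the $\Delta_j$ by the limits \eqref{lim}. Then $w=0$, and $r\neq0$ for every $c$. The column of $W$ for an arc $i\to k$ of $D_j$ is a positive multiple of $\e_i-\e_k$ in block $j$, and is zero in the other blocks. Every edge with $\ell_e\not\equiv0$ carries an arc in every $D_j$, so $W$ maps onto $L^J$. Every arc lies on a directed cycle, and the vectors $\e_i-\e_k$ sum to zero around a cycle. Adding over all cycles gives a strictly positive $c^0$ with $Wc^0=0$.

For nearby $(W,w)$ put $c=c^0-W^+(Wc^0+w)$, where $W^+$ is the Moore--Penrose inverse. This is continuous in $(W,w)$ as long as $W$ maps onto $L^J$. So the properties
\begin{equation}\label{good}
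W\text{ maps onto }L^J,\qquad c>0,\qquad Wc+w=0,\qquad r\ne0
\end{equation}
survive small changes in $\kappa$ and in the vectors $\Delta_j\in L$.

Fix $\epsilon$, and then $\kappa>0$, so small that \eqref{good} holds for $\Delta^0$. For each $u$ it then holds for $\Delta^\eta$ with $\eta$ small. As $\eta\to0$, the weights converge to a limit that does not depend on $u$. The boundary classes use every edge, so dividing all weights by their total gives a paired logit on $G$. Under it, $\theta^0$ and $\theta^1$ have the same $p_j$, and their values of $\pi$ differ by a positive multiple of $r$. This proves (i).

\medskip\noindent\textbf{Step 4: an open set.}
Let $J=d+1$, and keep the weights unnormalized. Consider the derivative of $C(s_j;\cdot)$ at $\theta^0$ in a direction $h\in\mathcal P_d$. Per unit of weight, the class $(e,\tau)$ contributes
\[
\partial_e\int_{t_0}^{t_j}\frac1\eta\Lambda'\Big(\frac{a_e(t-\tau)}\eta+u\Big)h_e(t)f(t)\,dt .
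\]
As $\eta\to0$, this tends to $\partial_eh_e(\tau)f(\tau)/a_e$ multiplied by $1$ if $\tau<t_j$, by $\Lambda(u)$ if $\tau=t_j$, and by $0$ if $\tau>t_j$. The Jacobian of \eqref{sys} at $\theta^0$ therefore tends to $M+\kappa\Lambda(u)N$, where $M$ does not depend on $u$ and
\[
(Nh)_j=f(t_j)\sum_{e\in E}a_e^{-1}\partial_e\partial_e'\,h(t_j).
\]
The map $N:\mathcal P_d\to(\R^q_0)^J$ is invertible, since $Nh=0$ makes $h$ vanish at $d+1$ points. So $M+\kappa\Lambda(u)N$ is invertible for all but finitely many $u$. Fix such a $u$ and take $\eta$ small.

By the inverse function theorem, the data generated by any $\theta$ near $\theta^1$ are also generated by a parameter near $\theta^0$. By continuity the two values of $\pi$ differ. This proves (ii).

\medskip\noindent\textbf{Step 5: mixtures of multinomial logits.}
Under the hypothesis of (iii), $L=\R^q_0$. Give each class the logit utilities $(x_i-a_e\tau)/\eta+u$ and $x_k/\eta$ for the ends of its edge, and $x_m/\eta-R$ for every other category $m$. As $R\to\infty$, its choice probabilities and their derivatives converge boundedly to those of Step 2. So \eqref{good}, and the invertibility obtained in Step 4, persist for large $R$. \qed

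\subsection{Proof of Theorem \ref{thm1}}

By Lemma \ref{lem2}, it is enough to decide whether a nonzero balanced $\ell$ exists. Only the differences $\ell_i-\ell_k$ matter, so I drop the normalization $\sum_k\ell_k=0$.

Say that two polynomials \emph{cross} in $I_j$ if their difference takes both signs there. Call an edge $ik$ \emph{null} if $\ell_i\equiv\ell_k$. Let $D_j^+$ be $D_j$ with both arcs added on each null edge. If $\ell$ is balanced, each $D_j^+$ is strongly connected, because $G$ is connected. Steps 1--3 show that in the positive cases this forces all $\ell_k$ to be equal. Steps 4--6 treat the negative cases.

\medskip\noindent\textbf{Step 1: trees.}
In a tree, strong connectivity requires both arcs on every edge. The ends of a non-null edge would then cross in each of $d+1$ intervals. This is impossible for polynomials of degree at most $d$.

\medskip\noindent\textbf{Step 2: no $K_4$ minor, $d=1$, $J=2$.}
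I show by induction on the number of vertices that strong connectivity of $D_1^+$ and $D_2^+$ makes all $\ell_k$ equal. One vertex is trivial. If some edge is null, contract it. The new graph has no $K_4$ minor and both directed graphs remain strongly connected, so the induction hypothesis applies.

Suppose no edge is null. A simple graph with no $K_4$ minor has a vertex $x$ of degree at most two \citep{Di52}. Degree one is excluded as in Step 1. So let $y,z$ be the two neighbors of $x$, and put
\[
\alpha=\ell_y-\ell_x,\qquad \beta=\ell_x-\ell_z .
\]
I claim that if $y\to x\to z$ in $D_j$, then $\ell_y-\ell_z=\alpha+\beta$ is positive somewhere in $I_j$.

Each of $\alpha,\beta$ is positive somewhere in $I_j$. If one of them is nonnegative throughout $I_j$, the claim follows. Otherwise both affine functions have their root in $I_j$, so each has a constant strict sign on the other interval. These two signs agree, since otherwise $x$ would be a source or a sink there. The other interval lies on the same side of both roots, so the slopes of $\alpha$ and $\beta$ have the same sign. The sets where they are positive in $I_j$ are then nested, which proves the claim. The same holds with $y$ and $z$ exchanged.

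Delete $x$ and add the edge $yz$ if it is absent. The result is a connected minor of $G$. By the claim, any directed path through $x$ can be shortened to avoid it, so both directed graphs remain strongly connected. By induction $\ell_y\equiv\ell_z$, that is, $\beta=-\alpha$. Since $x$ is neither a source nor a sink in $D_1$ or $D_2$, the affine function $\alpha$ changes sign in both intervals. This is a contradiction.

\medskip\noindent\textbf{Step 3: any graph.}
Suppose there are $m\ge2$ distinct polynomials among the $\ell_k$. Fix $j$ and join two of them if they cross in $I_j$. I claim that this crossing graph is connected.

Choose $t\in I_j$ at which the $m$ values are distinct. Let $A$ be the component containing the polynomial that is largest at $t$. A polynomial outside $A$ lies weakly above or weakly below each member of $A$ throughout $I_j$. It cannot lie between two members that cross. So it lies on the same side of all of them, and by the choice of $A$ it lies below. Hence no arc of $D_j^+$ enters the set of categories with polynomials in $A$. By strong connectivity $A$ contains all $m$ polynomials.

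Each interval therefore contains at least $m-1$ crossings. Each pair crosses in at most $d$ intervals. Thus
\[
J(m-1)\le d\binom m2,\qquad\text{so}\qquad J\le \frac{dm}2\le\frac{dq}2 .
\]
This proves the positive part of (c).

\medskip\noindent\textbf{Step 4: complete graphs and planar graphs.}
For a complex number $z$, define the real polynomial
\[
P_z(t)=\operatorname{Re}\big\{ze^{\mathrm i\varphi}(1+\mathrm it)^d\big\}.
\]
In this step $\boldsymbol\pi$ denotes the circle constant. Let $\ell_k=P_{z_k}$ with $z_k=e^{2\boldsymbol\pi\mathrm ik/q}$, and put $\psi=\varphi+d\arctan t$. Then
\[
\ell_k(t)-\ell_m(t)=-2(1+t^2)^{d/2}\sin\frac{\boldsymbol\pi(k-m)}q\;\sin\Big(\psi+\frac{\boldsymbol\pi(k+m)}q\Big).
\]
The angle $\psi$ increases through an open interval of length $d\boldsymbol\pi$. Choose $\varphi$ so that the endpoints are not multiples of $\boldsymbol\pi/q$. Then $\psi$ passes through $dq$ consecutive multiples $n\boldsymbol\pi/q$.

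At $\psi=n\boldsymbol\pi/q$, every pair $k\ne m$ with $k+m\equiv-n\pmod q$ crosses. The reflections $k\mapsto-n-k$ and $k\mapsto-n-1-k$ compose to a shift by one. So the crossings at two consecutive multiples connect all $q$ categories.

By an increasing affine change of $t$, place all $dq$ crossing points inside the range of $g$. For $J\le\lfloor dq/2\rfloor$, choose the selection rates so that each of $I_1,\dots,I_J$ contains two consecutive points. Each $D_j$ is then strongly connected. This proves the negative part of (c).

For (d), take $q\ge3$ with $\lfloor dq/2\rfloor\ge J$. Draw all chords between the points $z_k$ and add a vertex at each intersection. The resulting graph is planar. Give the vertex at $z$ the polynomial $P_z$, with the same change of $t$. Along a chord, successive differences are positive multiples of the difference between its ends. So every arc of the complete graph becomes a directed path, and every new vertex lies on such a path. Each $D_j$ is again strongly connected.

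\medskip\noindent\textbf{Step 5: two small graphs, with arbitrary selection rates.}
Let $d=1$ and $J=2$. For $q=4$, Step 4 gives four crossing points. An affine change of $t$ puts the first two in $I_1$ and the last two in $I_2$, all close to $t_1$. So $K_4$ carries distinct polynomials with both $D_j$ strongly connected.

Now let $d\ge2$ and $J=d+1$. Pick $\tau_j\in I_j$ and put
\[
P(t)=(t-\tau_1)(t-\tau_2),\qquad Q(t)=\lambda(t-t_1)(t-t_2),
\]
with $\lambda>0$ chosen so that $P(\tau_3)=Q(\tau_3)$. The difference $P-Q$ is negative at $t_1$ and positive at $t_2$. It therefore has one simple root in $I_2$ and another at $\tau_3$.

Move the roots of $Q$ slightly outward, into $I_1$ and $I_3$. Then $0$ and $P$ cross in $I_1$ and $I_2$, $0$ and $Q$ cross in $I_1$ and $I_3$, and $P$ and $Q$ cross in $I_2$ and $I_3$. Multiply all three polynomials by $\prod_{j=4}^{d+1}(t-\tau_j)$, so that all pairs also cross in the remaining intervals. The triangle thus carries distinct polynomials of degree at most $d$ with every $D_j$ strongly connected.

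\medskip\noindent\textbf{Step 6: extension to $G$.}
A connected graph that is not a tree contains a subdivision of a triangle. A graph with a $K_4$ minor contains a subdivision of $K_4$, because $K_4$ has maximum degree three \citep[Section 1.7]{Di17}. Put the polynomials of Step 5 on the branch vertices.

Consider a path whose ends $i,k$ already carry distinct polynomials. Give its interior vertices the polynomials $(1-\lambda)\ell_i+\lambda\ell_k$, with $\lambda\in(0,1)$ increasing along the path. Avoid the finitely many values of $\lambda$ that would repeat a polynomial already in use. In each $D_j$, the path is then directed from $i$ to $k$ if $\ell_i>\ell_k$ somewhere in $I_j$, and from $k$ to $i$ if $\ell_k>\ell_i$ somewhere in $I_j$. At least one of these holds.

Applying this to the subdivided edges gives a vertex set $B$ with distinct polynomials such that every $D_j$, restricted to $B$, is strongly connected. If a component of $G-B$ has two different neighbors in $B$, join them by a path through that component and interpolate again. This enlarges $B$ and preserves both properties.

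When the process stops, each component of $G-B$ has exactly one neighbor in $B$. Give all its vertices the polynomial of that neighbor. Every edge not inside $B$ is then null, so $\ell$ is balanced, and its components are not all equal. This proves the negative parts of (a) and (b).

If $G$ is complete, the process ends with all vertices in $B$, so the components of $\ell$ are distinct, as they are in Step 4. The final statements of the theorem follow from Lemma \ref{lem2}(i)--(iii). \qed

\subsection{Proof of Theorem \ref{thm2}}

The logit Jacobian $D\sigma=\operatorname{diag}(\sigma)-\sigma\sigma'$ is bounded and has edge weights $\sigma_i\sigma_k$. All matrices below act on $\R^q_0$. For a family of Laplacians $H(t)$, put
\[
A_j=\int_{I_j}H(t)f(t)\,dt,\qquad B_j=\int_{I_j}|t-t_1|H(t)f(t)\,dt .
\]
With $\ell(t)=a+b(t-t_1)$, equations \eqref{zero} read
\begin{equation}\label{ab}
A_1a=B_1b,\qquad A_2a=-B_2b .
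\end{equation}
When $H(t)=D\sigma(\theta(t))$, they describe the null space of the Jacobian of \eqref{sys}.

\medskip\noindent\textbf{Step 1: case (a).}
For $q\le3$, Theorem \ref{thm1}(a) gives injectivity. A null vector of the Jacobian is balanced, by Step 1 of the proof of Lemma \ref{lem2}, and so is zero.

Let $q=4$ and $H(t)=D\sigma(\theta(t))$. Equations \eqref{ab} give $(I+X)b=0$, where $X=B_2^{-1}A_2A_1^{-1}B_1$ has positive determinant. In dimension three,
\[
\det(I+X)=1+\tr X+\det X\,\tr X^{-1}+\det X .
\]
The Jacobian is therefore nonsingular once we show that
\begin{equation}\label{trace}
\tr(P^{-1}QR^{-1}U)\ge0
\end{equation}
for any four Laplacians $P,Q,R,U$ with edge weights of the form $\int\sigma_i\sigma_k\,d\nu$. Here $\sigma_i$ is evaluated at $\theta(t)$, and each matrix has its own nonzero finite positive measure $\nu$.

Kirchhoff's spanning forest formula for effective resistance gives
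\[
y'P^{-1}y=\sum_FP_F\,(1_F'y)^2,\qquad y\in\R^4_0 .
\]
The sum runs over unordered partitions $\{F,F^c\}$ into two nonempty sets. The coefficient $P_F>0$ is the total weight of the spanning forests with components $F$ and $F^c$, divided by the total weight of the spanning trees. The weight of a forest is the product of its edge weights. Kirchhoff's formula is the case $y=\e_i-\e_k$, and these values determine the quadratic form. Hence
\[
\tr(P^{-1}QR^{-1}U)=\sum_{F,F'}P_FR_{F'}\,(1_F'Q1_{F'})(1_F'U1_{F'}).
\]
If $F=\{i\}$, the sign of $1_F'Q1_{F'}$ depends only on whether $i\in F'$, and the same is true for $U$. So every term in which either partition has a singleton is nonnegative.

The other partitions correspond to the three perfect matchings. Index them by $1,2,3$, and write $P_r,R_r$ for their coefficients. Let $\bar Q_r$ and $\bar U_r$ be the sums of the two edge weights of matching $r$ in $Q$ and in $U$. For $\{r,m,n\}=\{1,2,3\}$,
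\[
1_{F_r}'Q1_{F_r}=\bar Q_m+\bar Q_n,\qquad |1_{F_r}'Q1_{F_m}|\le\bar Q_n,
\]
and likewise for $U$. The remaining terms therefore sum to at least
\[
\sum_{n=1}^3\bar Q_n\bar U_n\,(P_r-P_m)(R_r-R_m),
\]
where $r,m$ are the two indices other than $n$.

If matchings $r$ and $m$ are $12|34$ and $13|24$, then $P_r-P_m$ is a positive multiple of
\[
\iint\{\sigma_1(t)\sigma_4(t')-\sigma_4(t)\sigma_1(t')\}\{\sigma_2(t)\sigma_3(t')-\sigma_3(t)\sigma_2(t')\}\,d\nu(t)\,d\nu(t').
\]
For $t\ne t'$, the integrand has the sign of $(\rho_4-\rho_1)(\rho_3-\rho_2)$, which does not depend on $\nu$. So $(P_r-P_m)(R_r-R_m)\ge0$. The other pairs follow by relabeling, and \eqref{trace} is proved.

The map of Lemma \ref{lem1} is thus a proper local diffeomorphism onto a convex set. It is a covering of a simply connected space by a connected one, so it is injective.

\medskip\noindent\textbf{Step 2: case (b).}
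Suppose $\theta$ and $\theta+\ell$ satisfy the bound and give the same data. Let $\log K$ be the larger of their two values of $s_2(\max_k\rho_k-\min_k\rho_k)$, so that $K<3+2\sqrt2$. By convexity, this value is at most $\log K$ along the whole segment between them.

For each parameter on the segment and each $t\in(0,s_2)$, every choice probability is within a factor $\sqrt K$ of its value at $t=s_2/2$. Also
\[
y'D\sigma\,y=\min_{c\in\R}\sum_k\sigma_k(y_k-c)^2 .
\]
The averaged matrix $H(t)$ in \eqref{zero} therefore satisfies
\[
K^{-1/2}H(s_2/2)\preceq H(t)\preceq K^{1/2}H(s_2/2).
\]
Change coordinates by a congruence that makes $H(s_2/2)$ the identity. Equations \eqref{ab} keep their form, and each of $A_1,B_1,A_2,B_2$ has condition number at most $K$.

For any positive definite $M$ with condition number at most $K$, the Kantorovich inequality gives
\[
\frac{y'My}{\|y\|\,\|My\|}\ge\frac{2\sqrt K}{1+K}>\frac1{\sqrt2},\qquad y\neq0 .
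\]
So each of the four matrices turns every vector by less than $45^\circ$. If $\ell\ne0$, then $a$ and $b$ are both nonzero by \eqref{ab}. The first equation makes the angle between $a$ and $b$ acute, and the second makes the angle between $a$ and $-b$ acute. This is impossible, so $\ell=0$. The same argument with $H(t)=D\sigma(\theta(t))$ shows that the Jacobian is nonsingular.

\medskip\noindent\textbf{Step 3: the estimator.}
The rate $s_j$ is the sum of the entries of $p_j$. So \eqref{sys} is a $C^1$ system in $(\theta,p_1,p_2)$ with values in $(\R^q_0)^2$, and its Jacobian in $\theta$ is nonsingular. By the implicit function theorem it has a $C^1$ solution near the true probabilities. In case (b), this solution still satisfies the strict bound. Steps 1 and 2, applied at the estimated rates, show that it is the only solution in the parameter space. The central limit theorem for $(\hat p_1,\hat p_2)$ and the delta method complete the proof. \qed

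\end{document}
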